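\documentclass[pre,a4paper,nofootinbib,amssymb,amsmath,showpacs]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vc}{{\mathbf c}}

\begin{document}

\title{Stability of the splay state in large pulse--coupled networks with smooth velocity fields:\\ when mean--field theory decides, and when it fails}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Floquet spectrum of the splay state is analyzed rigorously in large networks of $N$ identical, globally coupled integrate-and-fire neurons. The velocity field is any smooth function, the pulse is generated by any stable finite-dimensional linear filter, and the coupling need not be weak. The infinite network is assumed to have a nondegenerate asynchronous state. There are three regimes. (i) At fixed pulse--width, a single asymptotic formula, uniform in the wavenumber, joins long and short wavelengths. If the pulse is continuous, an explicit coefficient is nonzero and no mean--field exponent is purely imaginary, then large networks are stable exactly when the mean--field spectrum is. For exponential pulses this equivalence can fail, as we show by an explicit example. (ii) At pulse--width proportional to $1/N$, under a threshold-crossing condition, three explicit tests decide stability except in borderline cases. (iii) At all intermediate widths the splay state is unstable, provided that the pulse is continuous and the phase response differs at reset and threshold. As a by-product, we obtain an elementary equation for the stability boundary of large leaky integrate-and-fire networks with $\alpha$-pulses of fixed width.
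\end{abstract}

\pacs{05.45.Xt, 84.35.+i, 87.19.La}

\maketitle

\section{Introduction}

Much of the theory of neural populations is formulated for infinitely many neurons, although every actual network is finite. Whether the two descriptions agree on stability is a delicate matter even for identical, globally coupled units. The standard test case is the splay state \cite{nichols}, in which the neurons fire in turn at equal intervals. Its mean--field spectrum, found by Abbott and van Vreeswijk \cite{abbott}, accumulates at the imaginary axis. A correction that vanishes with the inverse of the network size $N$ can therefore still change the verdict.

Zillmer, Livi, Politi and Torcini \cite{zlpt} studied this problem for leaky integrate-and-fire (LIF) neurons with $\alpha$-pulses. At leading order in $1/N$ they split the spectrum into long wavelengths (LWs), short wavelengths (SWs) and isolated eigenvalues. They found that for narrow pulses stability depends on the ratio $r$ of interspike interval to pulse--width, and they asked what happens for other velocity fields and pulse shapes. Calamai, Politi and Torcini \cite{cpt} computed the $1/N^2$ SW spectrum of the LIF model and observed numerically a $1/N^4$ law for fields that take equal values at reset and threshold. Olmi, Politi and Torcini \cite{opt} extended the $1/N^2$ formula, by a formal expansion at arbitrary coupling, to fields that take different values there. Their expansion concerns $\alpha$-pulses and wavenumbers away from zero. In Ref.~\cite{otp} the tail of the mean--field spectrum was computed for more general pulses at weak coupling. Its agreement with finite networks, as well as the case of narrow pulses, was examined there by simulation.

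In this paper we treat all smooth velocity fields and all pulses generated by a stable finite linear filter, at arbitrary coupling and with controlled errors. We assume throughout that the infinite network has a nondegenerate asynchronous state. We use the event-driven map of Ref.~\cite{zlpt} and perturb the firing times, as in Ref.~\cite{bressloff}. Instead of expanding the map, we derive its exact characteristic equation. We then show that, at fixed width and large wavenumber, this equation reduces to all orders to the values of one differential polynomial at reset and at threshold.

The first result (Theorem~\ref{th:spectrum}) accounts for every Floquet exponent at fixed pulse--width. Suppose that the first discontinuous derivative of the pulse has order $L-1$, and that the first derivative of the phase response that differs at reset and threshold has order $m$. Then the SW growth rates are $\OO(N^{-p})$, where $p$ is the smallest even integer not below $L+m$. We compute the coefficient, with an error bound that is uniform in the wavenumber. The formula of Ref.~\cite{opt} is the case $L=2$, $m=0$. For analytic periodic responses we prove the exponential smallness seen in Ref.~\cite{otp}.

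Uniformity makes it possible to decide stability (Theorem~\ref{th:criterion}). For continuous pulses, mean--field theory gives the right answer for all large $N$, provided that the leading coefficient is nonzero and no mean--field exponent lies on the imaginary axis. Continuity cannot be dropped. With a discontinuous pulse a term quadratic in the response can enter at leading order. We exhibit an excitatory network whose mean--field exponents are all stable, while most of its Floquet exponents are unstable for every large $N$.

The remaining results concern narrow pulses. For widths proportional to $1/N$ we establish the three-component picture of Ref.~\cite{zlpt} for general fields and pulses, under a threshold-crossing condition (Theorem~\ref{th:narrow}). For widths much smaller than the period and much larger than the interspike interval, the splay state is unstable for every continuous pulse, whenever the responses at reset and threshold differ (Theorem~\ref{th:window}).

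Section II introduces the model and derives the characteristic equation. Section III deals with finite pulse--width and Sec.~IV with vanishing pulse--width. Section V lists what remains open.

\section{The model}

The membrane potentials obey
\begin{equation}\label{eq:model}
 \dot x_i=F(x_i)+\Gamma(x_i)E(t),\qquad
 E(t)=\frac1N\sum_{t_n<t}\sigma K\big(\sigma(t-t_n)\big),
\end{equation}
where $F$ and $\Gamma$ are $C^\infty$ on a neighborhood of $[0,1]$. A neuron that reaches $1$ emits a spike and is reset to $0$. The $t_n$ are the spike times of the whole network, and $\sigma\in[1,N]$ sets the inverse pulse--width. The pulse vanishes for $t<0$, has unit area, and equals $K(t)=\vc\,e^{At}\vb$ for $t>0$. Here $\vc$ is a real row, $\vb$ a real column and $A$ a real $d\times d$ matrix whose eigenvalues have negative real part. For large $|s|$ the Laplace transform is
\[
 \hat K(s)=\vc(s-A)^{-1}\vb=\sum_{n\ge L}\kappa_ns^{-n},\qquad
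 \kappa_n=K^{(n-1)}(0^+),\quad \kappa_L\neq0 .
\]
The pulse is continuous when $L\ge2$. Exponential pulses have $L=1$, and $\alpha$-pulses $\alpha^2te^{-\alpha t}$ have $L=2$. The LIF model is $F=a-x$, $\Gamma=g$.

We assume that the infinite network has an asynchronous state with some rate $\nu>0$. This means that $F+\nu\Gamma>0$ on $[0,1]$ and $\nu\int_0^1dx/(F+\nu\Gamma)=1$. From now on time is measured in units of $1/\nu$ and $E$ in units of $\nu$, and $K$ refers to these units. As in Ref.~\cite{abbott}, we introduce the phase $\theta=\nu\int_0^x dy/(F+\nu\Gamma)$ and the phase response $Z=\nu\Gamma/(F+\nu\Gamma)$. Then
\begin{equation}\label{eq:phase}
 \dot\theta=1+Z(\theta)h(t),\qquad h:=E-1,
\end{equation}
with threshold $1$ and reset $0$. Outside a neighborhood of $[0,1]$ we extend $Z$ smoothly with compact support. The state is assumed to be nondegenerate:
\begin{equation}\label{eq:nondeg}
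 \int_0^1Z(\theta)\,d\theta\neq1 .
\end{equation}
This is automatic if $F>0$, because then $Z<1$. We write
\[
 Z_0=Z(0),\qquad Z_1=Z(1),\qquad \bar Z=\tfrac12(Z_0+Z_1),\qquad J_j=Z^{(j)}(1)-Z^{(j)}(0),
\]
and let $m$ be the least $j$ with $J_j\ne0$, or $m=\infty$ if there is none.

The characteristic function of Ref.~\cite{abbott} is
\begin{equation}\label{eq:mf}
 \Delta_\infty(\lambda)=e^\lambda-1-\lambda\hat K(\lambda)\int_0^1Z(\theta)e^{\lambda\theta}d\theta .
\end{equation}
The {\it mean--field exponents} are the zeros of the entire function $\det(\lambda-A)\Delta_\infty(\lambda)/\lambda$. We call the state {\it mean--field stable} if they all have negative real part.

\subsection{Event-driven map}

In a splay state $t_n=n\tau$, with $\tau=T/N$. The function $h$ is then $\tau$-periodic, with mean $h_0=1/T-1$. Put $\tilde h=h-h_0$ and
\[
 \delta=N^{-1}\sup\{|\tilde h(t)|:\ t\in\mathbb R,\ 1/2\le T\le2\}.
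\]
Since $K$ has bounded variation, $\tilde h=\OO(\sigma/N)$ and $\delta=\OO(\sigma/N^2)$. Let $\theta(t)$ solve Eq.~\eqref{eq:phase} with $\theta(0)=0$, and let
\[
 P(t)=\exp\Big(-\int_0^tZ'(\theta(t'))h(t')\,dt'\Big).
\]

For $\sigma=N$ the field oscillates with finite amplitude, and a neuron could reach threshold too early. In that case we set $h_\infty(t)=\sum_nK(t-n)-1$ and impose the threshold-crossing condition
\begin{equation}\label{eq:H}
 u(s):=s+Z_1\int_{-s}^0h_\infty(t)\,dt>0\quad(0<s\le1),\qquad u'(0^+)>0 .
\end{equation}

\begin{lemma}\label{lem:exist}
Let $\sigma/N$ be sufficiently small, or let $\sigma=N$ and assume \eqref{eq:H}. For large $N$ there is $T=1+\OO(\delta)$ such that $\theta(t)$ reaches $1$ for the first time at $t=T$, with $\dot\theta(T^-)>0$. On $[0,T]$ one has $\theta(t)=t+\OO(\delta)$ and $P(t)=1+\OO(\delta)$.
\end{lemma}

\begin{pf}
The primitive $U(t)=\int_0^t\tilde h$ is $\OO(\delta)$. Hence $\psi=\theta-Z(\theta)U$ satisfies $\dot\psi=1+h_0Z(\psi)+\OO(\delta)$, and
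\[
 \theta(T)=1+(T-1)\Big(1-\int_0^1Z\Big)+\OO\big((T-1)^2+\delta\big).
\]
By \eqref{eq:nondeg} and the intermediate value theorem, $\theta(T)=1$ for some $T=1+\OO(\delta)$. Then $h_0=\OO(\delta)$, which gives the estimate for $\theta$. The estimate for $P$ follows on writing $h=h_0+\dot U$ and integrating by parts.

If $\sigma/N$ is small, then $\dot\theta>0$ throughout. If $\sigma=N$, then $\theta=t+\OO(1/N)$, so that only the times $T-s/N$ with bounded $s$ need attention. There $N[1-\theta(T-s/N)]\to u(s)$ uniformly, and $\dot\theta(T-s/N)\to u'(s)$ uniformly for $0<s\le1/2$. Since $u(s+1)=u(s)+1$, condition \eqref{eq:H} completes the proof.
\end{pf}

``The splay state'' will mean any solution given by this lemma. Just after a spike, the network is described by the $d$ variables of the filter and by the $N-1$ phases of the other neurons, labelled by the order in which they last fired. The event-driven map takes these data from one spike to the next. By Lemma~\ref{lem:exist} it is smooth near the splay state, which is a fixed point. Its $N-1+d$ eigenvalues $\mu=e^{\lambda\tau}$ are the Floquet multipliers, and the $\lambda$ are the Floquet exponents. The state is {\it stable} if all $|\mu|<1$, and {\it unstable} if some $|\mu|>1$.

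\subsection{Linear stability}

In this subsection we write $A$ and $\vb$ for $\sigma A$ and $\sigma\vb$. Thus $E=\vc X$, where $\dot X=AX$ and $X$ jumps by $\vb/N$ at each spike. Let $\delta t_n$ be the shift of the $n$th spike, and write $\delta X=-AY$. Then $\dot Y=AY$, and $Y$ jumps by $\vb\,\delta t_n/N$.

Between spikes, the perturbation of a phase satisfies $\delta\dot\theta=Z'h\,\delta\theta-Z\vc\dot Y$. When another neuron fires, it jumps by $-Z\vc\vb\,\delta t_n/N$. Therefore $\xi=P\,(\delta\theta+Z\vc Y)$ has no jump and satisfies $\dot\xi=PZ'\vc Y$. Here $P$ and $\theta$ are evaluated at the age of the neuron, that is, at the time since its last reset. Let $\xi_j(n)$ belong to the neuron of age $j\tau$ at the $n$th spike, and let $Y(n)$ be taken just after that spike. Then
\begin{subequations}\label{eq:lin}
\begin{gather}
 \xi_{j+1}(n+1)=\xi_j(n)+\int_0^\tau[PZ'(\theta)](j\tau+t)\,\vc\,e^{At}Y(n)\,dt,\qquad 0\le j\le N-1,\\
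 Y(n+1)=e^{A\tau}Y(n)+\vb\,\delta t_{n+1}/N ,
\end{gather}
\end{subequations}
where the reset and threshold conditions give
\[
 \xi_0(n)=-\dot\theta(0^+)\delta t_n+Z_0\vc Y(n),\qquad
 \xi_N(n+1)=P(T)\big[-\dot\theta(T^-)\delta t_{n+1}+Z_1\vc\,e^{A\tau}Y(n)\big].
\]
As $\dot\theta(T^-)\ne0$, these equations define a linear map of $(\delta t,Y,\xi_1,\dots,\xi_{N-1})$. Up to an invertible change of coordinates, it is the linearized event-driven map with the spike time appended. The extra variable contributes one eigenvalue $1$.

Let all variables be proportional to $\mu^n$. Equation (\ref{eq:lin}b) gives $\vc Y(t)=E_\mu(t)\,\delta t_0$, where
\[
 E_\mu(t)=\frac1N\,\vc\,e^{At}(1-\mu^{-1}e^{A\tau})^{-1}\vb\quad(0<t<\tau),\qquad E_\mu(t+\tau)=\mu E_\mu(t).
\]
Equivalently, $E_\mu(t)=(\sigma/N)\sum_nK(\sigma(t-n\tau))\mu^n$ when the series converges. The functions $E_\mu$ and $h$ have the same jump at $t=0$, so we may define
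\begin{equation}\label{eq:etaN}
 \eta_N(\mu)=E_\mu(0^\pm)-h(0^\pm)=1-\frac\sigma N\sum_{n\ge1}K(n\sigma\tau)(1-\mu^{-n}).
\end{equation}
The block of Eqs.~\eqref{eq:lin} that determines $Y,\xi_1,\dots,\xi_{N-1}$ has determinant $\mu^{N-1}\det(\mu-e^{A\tau})$. After these variables are eliminated, the equation with $j=N-1$ reads $-\mu^{1-N}\Delta_N(\mu)\,\delta t_0=0$, with
\begin{equation}\label{eq:char}
 \Delta_N(\mu)=\mu^NP(T)(1-Z_1\eta_N)-(1-Z_0\eta_N)+\int_0^TP(t)Z'(\theta(t))E_\mu(t)\,dt .
\end{equation}
The Schur determinant formula now gives the following exact statement.

\begin{lemma}\label{lem:char}
The characteristic polynomial of the linearized event-driven map is a nonzero constant multiple of $\det(\mu-e^{A\tau})\Delta_N(\mu)/(\mu-1)$.
\end{lemma}

\section{Finite pulse--width}

Throughout this section $\sigma=1$. Any other fixed width can be absorbed into $K$.

\subsection{Long wavelengths}\label{sec:lw}

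An integration by parts in Eq.~\eqref{eq:mf} shows that $|\Delta_\infty-(e^\lambda-1)|\le C(1+|e^\lambda|)/|\lambda|$ for large $|\lambda|$. On the other hand, $|e^\lambda-1|\ge c(1+|e^\lambda|)$ at distance at least $1$ from $2\pi i\mathbb Z$. Let $k_0$ be a sufficiently large integer. By Rouch\'e's theorem, the disc $|\lambda|<(2k_0+1)\pi$ contains $2k_0+d$ mean--field exponents. The remaining ones are $\Lambda_k$, $|k|>k_0$, one in each disc $|\lambda-2\pi ik|<1$.

Now put $\mu=e^{\lambda\tau}$ and let $N\to\infty$, with $\lambda$ in a compact set that avoids the spectrum of $A$. Since $N^{-1}(1-e^{(A-\lambda)\tau})^{-1}\to(\lambda-A)^{-1}$, we have $E_\mu(t)\to\hat K(\lambda)e^{\lambda t}$ and $\eta_N\to\hat K(\lambda)$ uniformly. By Lemma~\ref{lem:exist},
\[
 \Delta_N(e^{\lambda\tau})\to e^\lambda(1-Z_1\hat K)-(1-Z_0\hat K)+\hat K\int_0^1Z'e^{\lambda\theta}d\theta=\Delta_\infty(\lambda).
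\]
Thus $\tau^{1-d}\det(\mu-e^{A\tau})\Delta_N/(\mu-1)$ converges to $\det(\lambda-A)\Delta_\infty/\lambda$. These functions are entire in $\lambda$, so by the maximum principle the convergence is uniform on all compact sets. By Hurwitz's theorem, the Floquet exponents in bounded regions converge, with multiplicity, to the mean--field exponents.

\subsection{Short wavelengths}

Let $k_0<|k|\le N/2$, and set
\[
 \f_k=\frac{2\pi k}N,\qquad \mu=e^{i\f_k+z/N},\qquad \lambda=\frac{2\pi ik+z}T,\qquad |z|\le1,\qquad \eps=\frac1{|k|}.
\]
The small parameter is $\eps$, and $k_0$ is increased when necessary. {\it All constants in this subsection are independent of $N$, $k$ and $z$.} Note that $\tau=\OO(\eps)$ and $\tau/|1-\mu^{-1}|=\OO(\eps)$.

For a $\tau$-periodic function $f$, let $\langle f\rangle$ be its mean, and let $I_0f$ be the zero-mean primitive of $f-\langle f\rangle$. A function with $f(t+\tau)=\mu f(t)$ has exactly one primitive with the same property, namely
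\begin{equation}\label{eq:I}
 If(t)=\frac1{1-\mu^{-1}}\int_{t-\tau}^tf(t')\,dt' .
\end{equation}
Both operators have norm $\OO(\eps)$ in the supremum norm on $[0,\tau]$. With $\omega_j=2\pi j/\tau$, define
\[
 b_n(t)=\sum_{j\ne0}\frac{e^{i\omega_jt}}{(i\omega_j)^n},\qquad
 B_n(t)=\sum_{j}\frac{e^{(\lambda+i\omega_j)t}}{(\lambda+i\omega_j)^n},\qquad
 s_n=B_n(0^+)-b_n(0^+),
\]
with symmetric summation for $n=1$. On $(0,\tau)$ one has $b_1=\tau/2-t$ and $B_1=\tau/(1-\mu^{-1})$. Moreover $b_{n+1}=I_0b_n$ and $B_{n+1}=IB_n$, so $b_n$, $B_n$ and $s_n$ are bounded by $(C\eps)^n$. A comparison of Fourier coefficients gives
\begin{equation}\label{eq:series}
 \tilde h=\frac1T\sum_{n\ge L}\kappa_nb_n,\qquad E_\mu=\frac1T\sum_{n\ge L}\kappa_nB_n .
\end{equation}
Since $|b_n|\le\tau^n$, it follows that $\delta$, $T-1$ and $h_0$ are $\OO(N^{-L-1})$. Also, $h$, $E_\mu$ and $\eta_N$ are $\OO(\eps^L)$ on $[0,T]$. At $z=0$,
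\begin{equation}\label{eq:S}
 s_n=(\tau/i)^nS_n(\f_k),\qquad
 S_n(\f):=\sum_j\frac1{(\f+2\pi j)^n}-\zeta_n,\qquad \zeta_n:=\sum_{j\ne0}\frac1{(2\pi j)^n}.
\end{equation}

\medskip\noindent{\it Reduction to reset and threshold.}
We give the monomial $\prod_iZ^{(j_i)}(\theta)$ the {\it weight} $\sum_i(L+j_i)$. A polynomial in $Z,Z',\dots$, with coefficients independent of $\theta$, is called {\it regular} if each coefficient is $\OO(\eps^{\rm weight})$. Fix a large integer $M$, put $v=1+Z(\theta)h(t)$, and define functions of $(\theta,t)$ by
\begin{equation}\label{eq:rhoG}
 \mathcal Rf=-Z\langle hf\rangle-I_0\partial_\theta(vf),\qquad
 \rho=\sum_{n=0}^M\mathcal R^n1,\qquad
 G=\sum_{n=0}^M(-Iv\partial_\theta)^nI(\rho Z'E_\mu).
\end{equation}
The operators $\mathcal R$ and $Iv\partial_\theta$ preserve regularity and raise the weight by at least one. Thus $\rho$ and $G$ are regular, and both are Lipschitz in $t$.

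We have $\rho=1+\mathcal R\rho-\chi$, with $\chi=\mathcal R^{M+1}1$. The mean of this identity is $\langle v\rho\rangle=1-\langle\chi\rangle$. Its time derivative therefore gives
\[
 \partial_t\rho+\partial_\theta(v\rho)=-\partial_\theta\langle\chi\rangle-\partial_t\chi=\OO(\eps^M).
\]
The sum defining $G$ telescopes under $\partial_t+v\partial_\theta$, so that
\[
 (\partial_t+v\partial_\theta)G=\rho Z'E_\mu+\OO(\eps^M).
\]
Along the orbit, the first relation reads $d\rho/dt=-Z'h\rho+\OO(\eps^M)$. Hence $\rho(\theta(t),t)=\rho(0,0)P(t)+\OO(\eps^M)$. The second relation then turns the integral in Eq.~\eqref{eq:char} into a boundary term. Using $\rho(1,T)=\rho(1,0)$, $G(1,T)=\mu^NG(1,0)$ and $\mu^N=e^z$, we obtain
\begin{equation}\label{eq:bdry}
 \rho(0,0)\,\Delta_N=e^zW(1)-W(0)+\OO(\eps^M),\qquad
 W(\theta):=\rho(\theta,0)\big(1-Z(\theta)\eta_N\big)+G(\theta,0).
\end{equation}

The polynomial $W$ is regular, with constant term $1$. In particular $\Delta_N=e^z-1+\OO(\eps)$. By Rouch\'e's theorem, $\Delta_N$ has exactly one zero $z_k$ in $|z|<1$. We put $\lambda_k=(2\pi ik+z_k)/T$. Counting $k$ modulo $N$, these are $N-2k_0-1$ exponents. Together with the $2k_0+d$ exponents of Sec.~\ref{sec:lw}, they exhaust the spectrum for large $N$.

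\medskip\noindent{\it Leading terms.}
Let $m<\infty$. For $1\le j\le M$, the coefficient of $Z^{(j)}$ is $(-1)^jI_0^j\tilde h$ in $\rho$ and $(-1)^{j-1}I^jE_\mu$ in $G$. The coefficient of $Z$ in $W$ is $-h_0-\eta_N=(\tilde h-E_\mu)(0^+)$. By Eq.~\eqref{eq:series}, the coefficient of $Z^{(j)}$ in $W$ is therefore
\[
 -\frac{(-1)^j}T\sum_{n\ge L}\kappa_ns_{n+j}\qquad(0\le j\le M).
\]
A monomial contributes to $W(0)-W(1)$ only if it contains a derivative of order at least $m$. If it is also nonlinear, its weight is at least $2L+m$. Consequently
\begin{equation}\label{eq:cn}
 W(0)-W(1)=\sum_{n=L+m}^{2L+m-1}c_ns_n+\OO(\eps^{2L+m}),\qquad
 c_n:=\sum_{j=m}^{n-L}(-1)^j\kappa_{n-j}J_j .
\end{equation}
Since $W(1)=1+\OO(\eps^L)$, Eq.~\eqref{eq:bdry} shows that $z_k=\OO(\eps^{L+m})$, and then that $z_k$ has the expansion \eqref{eq:cn} as well. As $ds_n/d\lambda=-nB_{n+1}(0)=\OO(\eps^{n+1})$, we may evaluate $s_n$ at $z=0$ without changing the error. This gives
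\begin{equation}\label{eq:zk}
 z_k=\sum_{n=L+m}^{2L+m-1}\frac{c_nS_n(\f_k)}{(iN)^n}+\OO(\eps^{2L+m}).
\end{equation}
Only even $n$ contribute to the real part. Let $p$ be the smallest even integer with $p\ge L+m$. The term $n=p$ occurs in Eq.~\eqref{eq:zk}, unless $L=1$ and $m$ is even. We define
\begin{equation}\label{eq:gamma}
 \gamma=\kappa_1^2\bar ZJ_m\quad\text{if $L=1$ and $m$ is even},\qquad \gamma=0\quad\text{otherwise}.
\end{equation}

\medskip\noindent{\it The case $L=1$, $m$ even.}
Here $p=m+2$, and we claim that
\begin{equation}\label{eq:exc}
 z_k=c_{p-1}s_{p-1}+(c_p+\gamma)s_p-2\gamma\,b_p(0)+\OO(\eps^{p+1}).
\end{equation}
As before, the $s_n$ may be evaluated at $z=0$, where $s_{p-1}$ is purely imaginary.

For $m=0$, the only nonlinear monomial of weight $2$ is $Z^2$. Its coefficient is $h_0^2+h_0\eta_N=\OO(\eps^3)$. Expanding $\ln W(0)-\ln W(1)$ gives $z_k=c_1s_1+c_2s_2+\gamma s_1^2+\OO(\eps^3)$. Since $S_1=\frac12\cot(\f/2)$ and $S_2=S_1^2+\frac16$, we have $s_1^2=s_2-2b_2(0)$. This proves Eq.~\eqref{eq:exc} for $m=0$.

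For $m\ge2$ we need the coefficient of $ZZ^{(m)}$ in $W$. Replacing $h$ by $\kappa_1b_1$ and $E_\mu$ by $\kappa_1B_1$ changes it by $\OO(\eps^{m+3})$. After this replacement, let $(-1)^j\kappa_1^2r_j$ and $(-1)^{j-1}\kappa_1^2g_j$ be the coefficients of $ZZ^{(j)}$ in $\rho$ and $G$. Equation \eqref{eq:rhoG} gives $r_1=g_1=0$ and, for $j\ge2$,
\[
 r_j=I_0(r_{j-1}+b_1b_j)-\langle b_1b_{j+1}\rangle,\qquad g_j=I(g_{j-1}+b_1B_j).
\]
The solution is
\[
 r_j=(b_2-b_2(0))\,b_j+3b_{j+2},\qquad g_j=(b_2-b_2(0))\,B_j+B_{j+2}-s_1B_{j+1}.
\]
Indeed, for $j=1$ both expressions vanish, as one checks on the explicit polynomials on $(0,\tau)$. For $j\ge2$ it suffices to differentiate and to note that $\langle b_2b_j\rangle=-\langle b_1b_{j+1}\rangle$. The required coefficient is thus
\[
 \kappa_1^2\big[r_m(0)-s_1b_{m+1}(0)-g_m(0)\big]=\kappa_1^2\big[2b_p(0)-s_p+s_1s_{p-1}\big].
\]
Since $Z_0=Z_1=\bar Z$, it follows that
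\[
 W(0)-W(1)=c_{p-1}s_{p-1}+c_ps_p-\gamma\big[2b_p(0)-s_p+s_1s_{p-1}\big]+\OO(\eps^{p+1}).
\]
We multiply by $1/W(1)=1+\kappa_1\bar Zs_1+\OO(\eps^2)$ and use $c_{p-1}=\kappa_1J_m$. The terms $s_1s_{p-1}$ cancel. As $z_k^2=\OO(\eps^{p+1})$, Eq.~\eqref{eq:exc} follows.

\medskip\noindent{\it The case $m=\infty$.}
Now $W(0)=W(1)$, so $z_k=\OO(\eps^M)$ for every $M$. If $Z$ is also analytic, we truncate optimally, as in Neishtadt's averaging theorem \cite{neishtadt}. Take $2M+3$ nested complex neighborhoods of $[0,1]$, with equally spaced radii between two fixed positive values. By Cauchy's estimate, each $\partial_\theta$ costs one step in this chain and a factor $CM$. The $n$th terms of $\rho$ and $G$ are then bounded by $(CM\eps)^n$ and $C\eps(CM\eps)^n$, respectively. Choose $M=\lfloor|k|/(10C)\rfloor$. Then $|W|\ge1/2$, and the remainder in Eq.~\eqref{eq:bdry} is $\OO(M10^{-M})$.

We have proved the following.

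\begin{theorem}\label{th:spectrum}
Let the pulse--width be fixed and assume \eqref{eq:nondeg}. There is $k_0$ such that, for all large $N$, the Floquet spectrum consists of $2k_0+d$ exponents that converge to the mean--field exponents in $|\lambda|<(2k_0+1)\pi$, and of one exponent $\lambda_k$ for each $k$ modulo $N$ with $k_0<|k|\le N/2$. For fixed $k$, $\lambda_k\to\Lambda_k$. The following estimates hold uniformly in $N$ and $k$.

(i) If $m<\infty$, let $p$ be the smallest even integer $\ge L+m$, and let $c_p$ and $\gamma$ be given by Eqs.~\eqref{eq:cn} and \eqref{eq:gamma}. Then
\begin{equation}\label{eq:main}
 \re\lambda_k=\frac{(-1)^{p/2}}{N^p}\Big[(c_p+\gamma)S_p(\f_k)-2\gamma\zeta_p\Big]+\OO(|k|^{-p-1}).
\end{equation}

(ii) If $m=\infty$, then $\re\lambda_k=\OO(|k|^{-M})$ for every $M$. If in addition $Z$ is analytic near $[0,1]$, then $\re\lambda_k=\OO(e^{-c|k|})$ for some $c>0$.
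\end{theorem}

For $\alpha$-pulses and $m=0$ one has $c_2=\alpha^2J_0$, and Eq.~\eqref{eq:main} reproduces Eq.~(7) of Ref.~\cite{opt}. For $m=1$ or $2$ one has $p=4$ and $c_4=\alpha^2(2\alpha J_1+J_2)$. This is the coefficient of the $1/N^4$ law observed in Ref.~\cite{cpt}. Sums over wavenumbers congruent modulo $N$, like $S_p$, are familiar from weakly coupled, averaged networks \cite{ashwin}. When $\gamma=0$, the theorem says that this structure persists at leading order at any coupling.

\subsection{Phase diagram and finite-size corrections}

\begin{theorem}\label{th:criterion}
In the setting of Theorem~\ref{th:spectrum}, suppose that $m<\infty$, that $c_p+\gamma\ne0$ (which is automatic if $L+m$ is even), and that no mean--field exponent lies on the imaginary axis.

(i) Let $\gamma=0$, as is the case for every continuous pulse. For all large $N$ the splay state is stable if it is mean--field stable, and unstable otherwise. Moreover, uniformly for $k_0<|k|\le N/2$,
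\begin{equation}\label{eq:ratio}
 \re\lambda_k=\f_k^{\,p}S_p(\f_k)\,\re\Lambda_k\,(1+o(1))\qquad(N\to\infty).
\end{equation}

(ii) For general $\gamma$, put $\Theta=(-1)^{p/2}[(2^p-2)c_p+(2^p-4)\gamma]$. For all large $N$ the splay state is stable if it is mean--field stable and $\Theta<0$. It is unstable if it is not mean--field stable or if $\Theta>0$.
\end{theorem}

\begin{pf}
Pair the terms $j$ and $-j$ in Eq.~\eqref{eq:S}. Convexity gives $S_p(\f)\ge\f^{-p}$ for $0<|\f|\le\pi$. On $(0,2\pi)$ the function $S_p$ is convex and symmetric about $\pi$, so its minimum is $S_p(\pi)=(2^p-2)\zeta_p$. Letting $N\to\infty$ at fixed $k$ in Eq.~\eqref{eq:main} gives
\begin{equation}\label{eq:tail}
 \re\Lambda_k=(-1)^{p/2}(c_p+\gamma)(2\pi k)^{-p}+\OO(|k|^{-p-1}).
\end{equation}

A mean--field exponent with positive real part causes instability, by Sec.~\ref{sec:lw}. So does $\Theta>0$, because $N^p\re\lambda_{\lfloor N/2\rfloor}\to\zeta_p\Theta$.

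Suppose now that the state is mean--field stable and $\Theta<0$. By Eq.~\eqref{eq:tail}, $(-1)^{p/2}(c_p+\gamma)<0$. The quantity $(-1)^{p/2}(c_p+\gamma-2\gamma\zeta_p/S_p)$ is affine in $1/S_p\in[0,1/S_p(\pi)]$ and negative at both ends. Hence $\re\lambda_k\le-c|k|^{-p}+C|k|^{-p-1}$, which is negative for $|k|$ above a bound independent of $N$. The finitely many remaining exponents converge to stable ones. This proves (ii).

If $\gamma=0$, mean--field stability implies $\Theta<0$, which gives the first part of (i). By Eqs.~\eqref{eq:main} and \eqref{eq:tail}, the relative error in Eq.~\eqref{eq:ratio} is $\OO(1/|k|)$ for large $|k|$, uniformly in $N$. For each fixed $k$ it tends to zero, since $\lambda_k\to\Lambda_k$ and $\f_k^{\,p}S_p(\f_k)\to1$. It therefore tends to zero uniformly.
\end{pf}

The extra condition in (ii) is not implied by mean--field stability.

\begin{corollary}
Consider $\dot x_i=e^{-x_i}+E$, with reset $0$, threshold $\ln(2e-1)$ and pulse $K(t)=2e^{-2t}$. The asynchronous state of unit rate is mean--field stable, but the splay state is unstable for every large $N$.
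\end{corollary}

\begin{pf}
The value of the threshold is immaterial for the theory, since $x$ can be rescaled. Here $\theta=\ln[(1+e^x)/2]$ and $Z=1-e^{-\theta}/2$. With $q=1-1/e$, Eq.~\eqref{eq:mf} gives
\[
 \frac{(\lambda+2)\Delta_\infty(\lambda)}\lambda=\frac{e^\lambda(\lambda-q)-\lambda}{\lambda-1}.
\]
A zero of the numerator with $\re\lambda\ge0$ satisfies $|\lambda|\ge|\lambda-q|$, so that $\re\lambda\ge q/2$. On the line $\re\lambda=q/4$, and on large arcs to its right, $|\lambda e^{-\lambda}|<|\lambda-q|$. By Rouch\'e's theorem the numerator has exactly one zero to the right of this line. This is $\lambda=1$, which the denominator cancels. So the state is mean--field stable.

On the other hand $p=2$, $c_2=-q$ and $\gamma=q+q^2/2$. Thus $c_2+\gamma\ne0$ and $\Theta=2q>0$.
\end{pf}

In this example $N^2\re\lambda_k\to q/6-(q^2/8)\cot^2(\f/2)$ as $\f_k\to\f\ne0$. About $62\%$ of all exponents are therefore unstable.

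We now turn to the phase diagram of the LIF model, shown in Fig.~2 of Ref.~\cite{zlpt}. For the rest of this section, $\alpha$ and the period $T_*=1/\nu$ are measured in the original time units. For $a>1$ and $g<1$,
\[
 Z=Z_0e^{T_*\theta},\qquad Z_0=\frac g{aT_*+g},\qquad Z_1=\frac g{(a-1)T_*+g}.
\]
For $0<g<1$ we define
\begin{equation}\label{eq:Omega}
 \omega_*=\sqrt{\alpha^2(1-\bar Z)+2\alpha},\qquad
 \Omega(\alpha)=\omega_*T_*+2\arctan\frac{(Z_1-Z_0)\,\omega_*/2}{2\alpha(1-\bar Z)+4-\bar Z+2/\alpha}.
\end{equation}

\begin{corollary}
Consider LIF neurons with $a>1$ and $\alpha$-pulses of fixed width. If $g<0$, the splay state is unstable for all large $N$. If $0<g<1$, the equation $\Omega(\alpha)=2\pi$ has a unique solution $\alpha_c$. The splay state is then stable for all large $N$ if $\alpha<\alpha_c$, and unstable for all large $N$ if $\alpha>\alpha_c$.
\end{corollary}

\begin{pf}
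Here $p=2$, $\gamma=0$, and $c_2$ has the sign of $g$. Equation \eqref{eq:main} settles the case $g<0$.

Let $0<g<1$, so that $0<Z_0<Z_1<1$. By the Routh--Hurwitz test, for $y<1$ the cubic $Q_y(s)=(1+s)(1+s/\alpha)^2-ys$ has no zero with $\re s\ge0$. In this half-plane, the equation $\Delta_\infty(T_*s)=0$ reads $e^{T_*s}Q_{Z_1}=Q_{Z_0}$. Equivalently, $f(s)\in2\pi i\mathbb Z$, where
\[
 f(s)=T_*s-\int_{Z_0}^{Z_1}\frac{s\,dy}{Q_y(s)} .
\]
We have $f(0)=0$, $f'(0)=T_*(1-\int_0^1Z)>0$, and $f(s)=T_*s+o(1)$ at infinity. On the imaginary axis,
\[
 \frac{Q_y(i\omega)}{i\omega}=1+\frac2\alpha-\frac{\omega^2}{\alpha^2}-y+i\Big(\frac{2\omega}\alpha-\frac1\omega+\frac\omega{\alpha^2}\Big).
\]
Hence $\re f(i\omega)=\ln|Q_{Z_1}/Q_{Z_0}|$ is negative for $0<|\omega|<\omega_*$ and positive for $|\omega|>\omega_*$. Direct integration gives $f(\pm i\omega_*)=\pm i\Omega$.

Take a real $\phi\ne0,\pm\Omega$. Apply the argument principle to $f-i\phi$ on a large right half-disc, counting signed crossings of the negative real axis. Only the segment from $i\omega_*$ to $-i\omega_*$ contributes. Thus $f(s)=i\phi$ has one solution with $\re s>0$ if $|\phi|<\Omega$, and none if $|\phi|>\Omega$.

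It remains to treat $\phi=0$. For small $\phi\ne0$ there is a solution near $s=0$. It has $\re s>0$, because $f'(0)>0$ and $\re f(i\omega)<0$ for small $\omega\ne0$. A zero of $f$ with $\re s>0$ would produce a second solution, by the open mapping theorem, so there is none. Therefore the state is mean--field stable if $\Omega<2\pi$, and it has a mean--field exponent with positive real part if $\Omega>2\pi$.

Finally, $\Omega\to0$ as $\alpha\to0$, and $\Omega\to\infty$ as $\alpha\to\infty$. With respect to $\ln\alpha$, the logarithmic derivative of $\omega_*$ is at least $1/2$, and that of the argument of the arctangent is at least $-1/2$. So $\alpha\Omega'\ge(\omega_*T_*-1)/2$. This is positive whenever $\Omega\ge2\pi$, since then $\omega_*T_*>\pi$. Hence $\Omega$ crosses $2\pi$ exactly once. Theorem~\ref{th:criterion} and Sec.~\ref{sec:lw} complete the proof.
\end{pf}

As $g\to0$, the boundary becomes $\alpha^2+2\alpha=(2\pi/T_*)^2$, the weak-coupling result of Ref.~\cite{abbott}. For $a=1.3$ and $g=0.4$, Eq.~\eqref{eq:Omega} gives $\alpha_c\approx8.34$. This is the onset of the partial synchronization described in Ref.~\cite{vvres}.

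\section{Vanishing pulse--width}

We now let $\sigma\to\infty$ together with $N$. Fix $C_0>0$ and take $\mu\ne1$ with $|\mu|^N\ge e^{-C_0}$. For large $N$ the determinant in Lemma~\ref{lem:char} does not vanish in this region. The exponential decay of $K$ bounds $\eta_N$, and also $E_\mu$ on $[-\tau,\tau]$. By Eq.~\eqref{eq:I}, $IE_\mu$ is bounded on $[0,T]$ by $C(1+|\mu|^N)/(N|1-\mu^{-1}|)$. The function $PZ'(\theta)$ has a bounded time derivative, and $P(T)=1+\OO(1/N)$. One integration by parts in Eq.~\eqref{eq:char} therefore gives
\begin{equation}\label{eq:narrow}
 \Delta_N(\mu)=\mu^N(1-Z_1\eta_N)-(1-Z_0\eta_N)+\OO\Big(\frac{1+|\mu|^N}{N|1-\mu^{-1}|}\Big).
\end{equation}

Until Theorem~\ref{th:window} we take $\sigma=N$ and assume \eqref{eq:H}. By Eq.~\eqref{eq:etaN}, $\eta_N\to\eta$ uniformly outside some disc of radius smaller than $1$, where
\[
 \eta(\mu)=1-\sum_{n\ge1}K(n)(1-\mu^{-n}).
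\]
We put $w_0=1-Z_0\eta$ and $w_1=1-Z_1\eta$. These functions are rational, and $w_1(\infty)=u'(0^+)>0$.

\subsection{Long wavelengths}

Let $\mu=e^{\lambda\tau}$ with $\lambda$ bounded. Then $\eta_N\to1$ and $E_\mu(t)=e^{\lambda t}(1+h(t))+\OO(1/N)$. The primitive of $h$ is $\OO(1/N)$, so $h$ does not contribute to the limit of the integral in Eq.~\eqref{eq:char}. Hence, locally uniformly,
\begin{equation}\label{eq:D0}
 \Delta_N(e^{\lambda\tau})\to\Delta_0(\lambda):=(1-Z_1)e^\lambda-(1-Z_0)+\int_0^1Z'(\theta)e^{\lambda\theta}d\theta .
\end{equation}
This is Eq.~\eqref{eq:mf} with $\hat K=1$. The Floquet exponents in bounded regions converge to the zeros of $\Delta_0(\lambda)/\lambda$.

\subsection{Short wavelengths}

Let $\f_k\to\f$, where $e^{i\f}\ne1$ and $w_0w_1\ne0$ at $e^{i\f}$. For $\mu=e^{i\f_k+z/N}$, Eq.~\eqref{eq:narrow} converges to $e^zw_1(e^{i\f})-w_0(e^{i\f})$, locally uniformly in $z$. By Hurwitz's theorem there are Floquet exponents with
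\begin{equation}\label{eq:sw}
 \re\lambda\to\ln\big|w_0(e^{i\f})/w_1(e^{i\f})\big| .
\end{equation}

\subsection{Isolated eigenvalues}

In $|\mu|>1$, Eq.~\eqref{eq:narrow} gives $\mu^{-N}\Delta_N\to w_1$ locally uniformly. Each zero $\mu_*$ of $w_1$ in this region is thus a limit of multipliers. The corresponding exponents grow with the network size, as $\re\lambda\sim N\ln|\mu_*|$.

\subsection{Phase diagram}

No instability can arise outside these three components.

\begin{theorem}\label{th:narrow}
Let $\sigma=N$ and assume \eqref{eq:nondeg} and \eqref{eq:H}. The splay state is stable for all large $N$ if the following three conditions hold:

(a) $\Delta_0(\lambda)/\lambda$ has no zero with $\re\lambda\ge0$;

(b) $|w_0|<|w_1|$ on the unit circle;

(c) $w_1$ has no zero with $|\mu|>1$.

\noindent It is unstable for all large $N$ if $\Delta_0$ has a zero with $\re\lambda>0$, or if $|w_0|>|w_1|$ somewhere on the unit circle, or if (c) fails.
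\end{theorem}

\begin{pf}
The instability statements follow from the three preceding subsections. In the second one we first move along the circle to a nearby point with $\mu\ne1$ and $w_1\ne0$.

Assume (a)--(c). The maximum principle, applied to $w_0/w_1$, gives $|w_1|\ge|w_0|+c$ on $|\mu|\ge1$, with $c>0$. Suppose that there are multipliers with $|\mu|\ge1$ for arbitrarily large $N$. By Eq.~\eqref{eq:narrow}, $N|1-\mu^{-1}|$ is bounded for these multipliers. Their exponents are then bounded, and they accumulate at a zero of $\Delta_0(\lambda)/\lambda$ with $\re\lambda\ge0$. This contradicts (a).
\end{pf}

For $K(t)=r^2te^{-rt}$, the parameter $r$ is the limiting ratio of interspike interval to pulse--width. Let $r_c\approx2.676$ be the positive solution of
\begin{equation}\label{eq:rc}
 \sinh^2r=r^2\cosh r .
\end{equation}
It is unique, because the Taylor series of $(\sinh^2r-r^2\cosh r)/r^4$ in $r^2$ has constant term $-1/6$ and all other coefficients positive. For LIF neurons, $r_c$ is the value at which the exponent $\lambda_\pi$ in Eq.~(27) of Ref.~\cite{zlpt} vanishes. The same number governs a much larger class of models.

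\begin{corollary}
In the setting of Theorem~\ref{th:narrow}, let $K(t)=r^2te^{-rt}$ and $Z_0\ne Z_1$. If $Z_1>Z_0$ or $r<r_c$, the splay state is unstable for all large $N$. If $Z_1<Z_0$, $Z_0+Z_1\le1$ and $r>r_c$, then (b) and (c) hold. If, in addition, $Z$ is nonincreasing on $[0,1]$ and $Z_0\le1$, the splay state is stable for all large $N$.
\end{corollary}

\begin{pf}
With $q=e^{-r}$ and $y=1/\mu$,
\[
 1-\eta=\frac{r^2q\,(1-y)(1-q^2y)}{(1-q)^2(1-qy)^2},\qquad \eta(1)=1,\qquad \eta(-1)=1-\frac{r^2\cosh r}{\sinh^2r}.
\]
If $Z_1>Z_0$ or $r<r_c$, then $w_0-w_1=J_0\eta$ is positive at $\mu=1$ or at $\mu=-1$. If $w_1\ge0$ at that point, then $|w_0|>|w_1|$ there. If $w_1<0$ at that point, then $w_1$ has a real zero with $|\mu|>1$, since $w_1(\infty)>0$. In both cases the state is unstable.

Let $r>r_c$. Then $q<1/6$, so that $4q\le(1-q)^2$. On the unit circle put $\ell=|1-y|\in[0,2]$. The function $|1-y|/|1-qy|^2=\ell/[(1-q)^2+q\ell^2]$ increases with $\ell$, and $|1-q^2y|\le1+q^2$. So $|1-\eta|$ is largest at $\mu=-1$, where it is less than $1$. By the maximum principle, $2\re\eta>|\eta|^2$ on $|\mu|\ge1$. If $J_0<0$ and $Z_0+Z_1\le1$, then on this whole region
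\[
 |w_0|^2-|w_1|^2=J_0\big[2\re\eta-(Z_0+Z_1)|\eta|^2\big]<0 .
\]
This gives (b) and (c).

The last step is the known stability of the continuum model with $\delta$-pulses and monotone response (cf.\ Ref.~\cite{mauroy}); we include the short argument. A zero of $\Delta_0$ satisfies
\[
 1-Z_1=(1-Z_0)e^{-\lambda}+\int_0^1|Z'|\,e^{\lambda(\theta-1)}d\theta .
\]
The weights on the right are nonnegative and add up to $1-Z_1$. For $\re\lambda\ge0$ this forces $e^{\lambda(\theta-1)}=1$ on an interval, so $\lambda=0$. This zero is simple by \eqref{eq:nondeg}, and (a) follows.
\end{pf}

For inhibitory LIF networks that satisfy \eqref{eq:H}, the threshold is therefore exactly $r_c$, with all modes taken into account. Condition \eqref{eq:H} is a real restriction. For $\alpha$-pulses, $h_\infty$ is continuous, has zero mean, and $h_\infty(0)=r^2/[4\sinh^2(r/2)]-1<0$. So $\int_{-s}^0h_\infty>0$ for $s$ slightly below $1$, and $u(s)<0$ once $Z_1$ is sufficiently negative. The formal periodic orbit then crosses the threshold before time $T$ and is not a solution of the model.

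We finish with the widths that lie between the two regimes considered so far.

\begin{theorem}\label{th:window}
Assume \eqref{eq:nondeg}, let the pulse be continuous, and let $Z_0\ne Z_1$. There is a constant $C$ such that the splay state exists and is unstable whenever $C\le\sigma\le N/C$.
\end{theorem}

\begin{pf}
Existence follows from Lemma~\ref{lem:exist}. It suffices to prove eventual instability along every sequence with $\sigma\to\infty$ and $\sigma/N\to0$. Put $\mu=e^{s\sigma\tau}$. The sum in Eq.~\eqref{eq:etaN} is then a Riemann sum, and $\eta_N\to\hat K(s)$ locally uniformly near the half-plane $\re s\ge0$. For $s\ne0$ one has $N|1-\mu^{-1}|\sim\sigma|s|\to\infty$. Write $\hat w_0=1-Z_0\hat K$ and $\hat w_1=1-Z_1\hat K$.

By Eq.~\eqref{eq:narrow}, $\mu^{-N}\Delta_N\to\hat w_1(s)$ locally uniformly in $\re s>0$. A zero of $\hat w_1$ there yields an unstable multiplier. Suppose next that $|\hat w_0(i\omega)|>|\hat w_1(i\omega)|>0$ for some real $\omega\ne0$. Choose $k$ with $2\pi k/\sigma\to\omega$ and put $\mu=e^{(2\pi ik+z)/N}$. Then $\Delta_N\to e^z\hat w_1(i\omega)-\hat w_0(i\omega)$ locally uniformly in $z$. The limit has a zero with $\re z>0$, which again yields an unstable multiplier.

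If neither case occurs, the rational function $\hat w_0/\hat w_1$ has no pole in $\re s>0$ and has modulus at most $1$ on the imaginary axis. By the maximum principle, its modulus is at most $1$ in $\re s>0$. But at infinity
\[
 \hat w_0/\hat w_1=1+J_0\kappa_Ls^{-L}\,(1+o(1)).
\]
Since $L\ge2$, there is a ray in $\re s>0$ on which $J_0\kappa_Ls^{-L}$ has positive real part. Far out on this ray the modulus exceeds $1$, a contradiction.
\end{pf}

\section{Conclusions and perspectives}

At fixed pulse--width, the short-wavelength spectrum is determined to all orders by the derivatives of the phase response at reset and threshold. For continuous pulses, and under the nondegeneracy assumptions of Theorem~\ref{th:criterion}, finite size multiplies each mean--field growth rate, asymptotically, by the positive factor $\f^pS_p(\f)$. It cannot then alter stability. A discontinuous pulse can reverse the sign of most growth rates. For continuous pulses and $Z_0\ne Z_1$, the regimes of broad and of narrow pulses are separated by a range of widths in which the splay state is unstable.

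Several cases are not decided here. When $c_p+\gamma=0$, further terms of Eq.~\eqref{eq:bdry} are needed. When $m=\infty$, we bound the short-wavelength growth rates but do not determine their signs. For narrow pulses with $Z_0=Z_1$, condition (b) is borderline on the whole circle. All our statements are local and concern sufficiently large $N$, without an explicit lower bound on $N$. Transmission delays, and neurons with more than one variable, lie outside the model \eqref{eq:model}. It would be useful to know whether a reduction to reset and threshold survives in those settings.

\end{document}
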